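# The global optimum of a shallow neural network is a ridgelet transform only on ellipsoids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the global minimizer of regularized training of a continuous shallow network is a genuine ridgelet transform, meaning that its kernel is a ridge function of the input. Sonoda et al. (2018) expressed the minimizer by a modified transform with an unrestricted kernel. In dimension $m\ge2$, under mild assumptions, we prove that this modification can be removed only if the data are uniform on a ball or a sphere, up to an affine map. In both cases we construct a network whose optimum is exactly a classic ridgelet transform. For ReLU on a cube, the best ridgelet transform misses the global minimum by a worst-case factor of $\beta^{-(m+2)/(2m+5)}$, up to logarithms, where $\beta$ is the regularization parameter.

## 1 Introduction

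Backpropagation (BP) training of a shallow network becomes a convex problem once the hidden parameters are integrated against a fixed base measure. Sonoda et al. (2018) observed in one-dimensional experiments that trained parameters resemble a ridgelet spectrum, and set out to identify the global minimizer with a ridgelet transform. Their Theorem 4.7 does so after replacing the classic kernel $\rho(a\cdot x-b)$ by a general function of $x$ and $(a,b)$.

Later studies restore the classic kernel when the base measure is infinite or tends to an infinite measure. On the whole space, the minimum-norm solution in suitable Hilbert spaces is a ridgelet transform (Sonoda et al., 2021b). For a periodic activation and a data density $p$, the minimizer for each fixed target $f$ approaches the ridgelet transform of $pf/(\beta+p)$ as the range of the weights grows (Sonoda et al., 2021a).

Our subject is the original setting, with a finite base measure. We ask how far the theorem can be improved toward a genuine ridgelet transform.

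An example shows the obstruction. Let $g$ be smooth on a square and vanish on its boundary, and put
$$f_\pm=(\partial_1\pm i\varepsilon\partial_2)g.$$
The ridgelet spectra of $f_+$ and $f_-$ have the same intensity at every $(a,b)$, for every ridgelet function. Yet $g$ can be chosen so that $f_+$ varies slowly while $f_-$ has a boundary layer of width $\varepsilon$. A ReLU network then needs much larger coefficients for $f_-$ than for $f_+$, and no ridgelet transform can serve both targets well.

We prove two results. Theorem 4.3 lists all data distributions, within our assumptions, for which the optimum can be a ridgelet transform. Theorem 4.5 finds the sharp exponent of the loss on convex domains with a flat face. Both allow a different ridgelet function for every neuron.

## 2 Preliminaries

### 2.1 Mathematical Notation

Throughout, $m\ge2$, and $d\omega$ is the uniform probability measure on $\mathbb S^{m-1}$. A *ridge function along* $\xi\ne0$ is a function of $\xi\cdot x$. These functions form a closed subspace $L^2_\xi$ of $L^2(\mu)$. The orthogonal projection $E_\xi$ onto it is the conditional expectation given $\xi\cdot x$.

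The space $H^s(\Omega)$ consists of restrictions of $H^s(\mathbb R^m)$, with the quotient norm. In estimates, the constants $c,C>0$ do not depend on $\beta$, $\varepsilon$, the target or the transform.

### 2.2 Problem Settings

**Data.** The inputs follow a probability measure $\mu$ on $\mathbb R^m$ with support $X$. We assume that every hyperplane is $\mu$-null and that $\mu$ has an *exponential moment*: $\int e^{c|x|}d\mu<\infty$ for some $c>0$. All compactly supported densities and nondegenerate Gaussians qualify, and so does the uniform measure on a sphere.

**Neural Network.** A *network* consists of a continuous activation $\sigma:\mathbb R\to\mathbb R$ and a finite Borel measure $\lambda$ on $\mathbb R^m\times\mathbb R$ such that, for some $d\ge0$,
$$|\sigma(z)|\le C(1+|z|)^d,\qquad \int(1+|a|+|b|)^{2d}\,d\lambda<\infty.$$
With $\sigma_{a,b}(x)=\sigma(a\cdot x-b)$, the integral representation is
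$$S[\gamma](x)=\int\gamma(a,b)\,\sigma_{a,b}(x)\,d\lambda(a,b).$$
It is a Hilbert–Schmidt operator from $L^2(\lambda)$ to $L^2(\mu)$. Coefficients and targets may be complex.

We need the network to be universal along each direction. Adapting a term of Cybenko (1989), we call it *discriminatory* if the following holds for every unit vector $\omega$. If $\eta$ is a complex measure on the closure of $\{\omega\cdot x:x\in X\}$, with an exponential moment, and
$$\int\sigma(rt-b)\,d\eta(t)=0\quad\text{whenever }(r\omega,b)\in\operatorname{supp}\lambda,\tag{1}$$
then $\eta=0$.

**Important Examples.** Consider the following condition.

> **(P)** $\operatorname{supp}\lambda\supset\{|a|<r_0\}\times J$ for some $r_0>0$ and some open interval $J$ on which $b\mapsto\sigma(-b)$ is not a polynomial.

It holds for every non-polynomial activation if $\lambda$ has full support. It also holds for tanh and ReLU if $\lambda$ is uniform on a box around the origin.

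For bounded $X$ and an integer $k\ge1$, the *ReLU$^k$ network* has $\sigma(z)=z_+^k$ and $\lambda=d\omega\,db$ on $\mathbb S^{m-1}\times[-B,B]$, where $B>\max_X|x|$.

**Proposition 2.1.** *Networks satisfying (P), and ReLU$^k$ networks, are discriminatory.*

**Function Class.** Let $\mu$ be uniform on a bounded domain $\Omega$. A network has *Sobolev order* $s$ if the image of $S$ is $H^s(\Omega)$ and $\min\{\|\gamma\|:S[\gamma]=f\}$ is equivalent to $\|f\|_{H^s(\Omega)}$. On a convex domain, the ReLU$^k$ network has order $s=k+(m+1)/2$ (Appendix A).

**Cost Function.** For $f\in L^2(\mu)$ and $\beta>0$, let
$$L[\gamma;f]=\|f-S[\gamma]\|_{L^2(\mu)}^2+\beta\|\gamma\|_{L^2(\lambda)}^2.$$
Put $K=SS^*$ and $G=K(\beta+K)^{-1}$. The minimizer is $\gamma^*=S^*(\beta+K)^{-1}f$, and its output is $S[\gamma^*]=G[f]$.

The operator $G$ is compact and self-adjoint. For each $x$, the value $S[\gamma^*](x)$ is a bounded functional of $f$, so $G[f](x)=\int fG_x\,d\mu$ with a real $G_x\in L^2(\mu)$. Since $(\beta+K)^{-1}=\beta^{-1}(I-G)$,
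$$\gamma^*(a,b)=\int f(x)\rho^*(x;a,b)\,d\mu(x),\qquad
\rho^*(x;a,b)=\frac{\sigma_{a,b}(x)-G[\sigma_{a,b}](x)}{\beta}.\tag{2}$$
This is the modified transform of Sonoda et al. (2018). For each $x$, its kernel is continuous in $(a,b)$.

### 2.3 Ridgelet Transform

By a *ridgelet transform* we mean
$$R[f](a,b)=\int f(x)\,\rho(a\cdot x;a,b)\,w(x)\,d\mu(x),\tag{3}$$
where $\rho$ is continuous on $\mathbb R\times\operatorname{supp}\lambda$ and $w$ is measurable. It is *unweighted* if $w\equiv1$. It is *classic* if $\rho(t;a,b)=\rho_0(t-b)$ for one continuous function $\rho_0$.

**Brief Description.** Definition (3) keeps only the characteristic feature of ridgelet analysis: the coefficient of a neuron is computed from the projection of the weighted target onto that neuron's direction. The weight accommodates the usual normalizations $w=1$, $w=1/p$ and $w=1/(\beta+p)$.

**Brief History.** The classic transform is due to Murata (1996) and Candès (1998). Exact ridge expansions on the ball come from tomography and approximation theory (Logan and Shepp, 1975; Davison and Grünbaum, 1981; Petrushev, 1998). Xu (2007) noted that Petrushev's identity fails for the other Gegenbauer weights on the ball. This is the closest precursor of Theorem 4.3 that we know; our theorem assumes no symmetry or polynomial structure. Boman (2021) gives a different characterization of ellipsoids through the Radon transform.

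### 2.4 Main Problem

We say that *the optimum is a ridgelet transform* if the kernels in (2) and (3) agree $\mu\otimes\lambda$-almost everywhere for some $\rho$ and $w$. Our first problem is to decide when this happens. Our second is to estimate the loss
$$\Gamma(\beta)=\inf_{R\text{ unweighted}}\ \sup_{0\ne f\in L^2(\mu)}\ \frac{L[R[f];f]}{\min_\gamma L[\gamma;f]}$$
for uniform data, where the three usual normalizations agree up to constants.

## 3 Details on Motivating Examples

### 3.1 Twin Targets on a Flat Face

Let $\mu$ be uniform on a bounded convex open set $\Omega$ with a *flat face*. This means that in some orthonormal affine coordinates $y$, and for some $0<\delta\le1/2$,
$$\Omega\cap(-\delta,\delta)^m=\{y_2>0\}\cap(-\delta,\delta)^m.$$
Every convex polytope has one.

Fix $s>1/2$ and put $N=\lceil s\rceil$. Take $\chi\in C_c^\infty(-\delta,\delta)$ equal to $1$ on $[-\delta/2,\delta/2]$. For small $\varepsilon>0$, define
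$$\ell=\frac{4N}{\delta^2}\log\frac1\varepsilon,\qquad h(z)=e^{\ell(iz-z^2)},\qquad \zeta=y_1+\frac{iy_2}{\varepsilon},\qquad \theta=\prod_{j\ge3}\chi(y_j),$$
$$g=\theta\,\chi(y_1)\big[\chi(y_2)h(y_1)-\chi(y_2/\varepsilon)h(\zeta)\big],\qquad f_\pm=(\partial_{y_1}\pm i\varepsilon\partial_{y_2})g.$$

**Proposition 3.1.** *For all sufficiently small $\varepsilon$:*

*(a) $|R[f_+]|=|R[f_-]|$ pointwise, for every unweighted ridgelet transform $R$.*

*(b) $\|f_+\|_{H^s(\Omega)}\le C\ell^{N+1}$ and $\|f_-\|_{H^s(\Omega)}\le C\ell^{N+1}\varepsilon^{1/2-s}$.*

*(c) $\|f_--U\|_{L^2(\Omega)}+\varepsilon^s\|U\|_{H^s(\Omega)}\ge c\,\varepsilon^{1/2}$ for every $U\in H^s(\Omega)$.*

Part (a) adapts the zero-flipping device of phase retrieval (Walther, 1963).

### 3.2 An Exact Optimum on the Ball and the Sphere

Let $\mu$ be uniform on the unit ball or the unit sphere. Let $V_n\subset L^2(\mu)$ consist of the polynomials of degree at most $n$ that are orthogonal to all lower degrees. There are real polynomials $u_n$ of degree $n$ such that $u_n(\omega\cdot x)\in V_n$ for every unit $\omega$, and
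$$\int u_n(\omega\cdot x)\,u_n(\omega\cdot x')\,d\omega\tag{4}$$
is the kernel of the orthogonal projection onto $V_n$ (Appendix A).

Take a real $\chi_0\in C_c^\infty(-2,2)$ equal to $1$ on $[-1,1]$, and set
$$\sigma(z)=\sum_{n\ge0}c_n(\chi_0u_n)(z-4n),\qquad \lambda=\sum_{n\ge0}2^{-n}\,d\omega\otimes\delta_{-4n}.$$
Here $c_n>0$ decreases fast enough that $\sigma$ is a Schwartz function.

**Proposition 3.2.** *This network is discriminatory. For every $\beta>0$, its optimum is the unweighted classic ridgelet transform with*
$$\rho_0(z)=\sum_{n\ge0}\frac{c_n}{\beta+2^{-n}c_n^2}\,(\chi_0u_n)(z-4n).$$

## 4 Theory

We now show that Section 3.2 covers all the possible data distributions, and that Section 3.1 gives the worst case up to logarithms. The proofs are collected in Appendix B.

### 4.1 Structure of a Ridgelet Optimum

In this subsection, the network is discriminatory and its optimum is a ridgelet transform for one value of $\beta$. For $\xi\ne0$, let $p_n^\xi$ be the monic orthogonal polynomial of degree $n$ for the law of $\xi\cdot x$. Put $P_n^\xi(x)=p_n^\xi(\xi\cdot x)$.

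**Proposition 4.1.** *The weight $w$ is almost everywhere a nonzero constant. There are numbers $\kappa_n>0$, independent of $\xi$, such that $G[P_n^\xi]=\kappa_nP_n^\xi$. The sequence $(\kappa_n)$ takes each value only finitely often.*

**Proposition 4.2.** *For $\xi,\xi'\ne0$ and $j\ge0$, the function $E_\xi[(\xi'\cdot x)^j]$ is a polynomial in $\xi\cdot x$ of degree at most $j$.*

### 4.2 Main Results

**Theorem 4.3.** *For $\mu$ as in Section 2.2, the following are equivalent.*

1. *For some discriminatory network and some $\beta>0$, the optimum is a ridgelet transform.*
2. *For some discriminatory network with Schwartz activation, the optimum is an unweighted classic ridgelet transform for every $\beta>0$.*
3. *$\mu$ is the image of the uniform distribution on a ball or a sphere under an invertible affine map.*

In particular, for Gaussian data or uniform data on a cube, the general kernel cannot be dispensed with for any discriminatory network.

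It is not enough here that $S$ have dense image. On $[0,1]^m$, cosine neurons with weights in $2\pi\mathbb Z^m$ and uniform phases span a dense subspace. Each is an eigenfunction of $K$, so their optimum is a ridgelet transform.

For common networks, even the exceptions shrink.

**Corollary 4.4.** *Let the network be discriminatory and let $\beta>0$.*

*(a) If $\sigma$ is nonnegative and convex, as ReLU and softplus are, and $\mu$ has a density, then the optimum is not a ridgelet transform.*

*(b) Under (P), the optimum is not a classic ridgelet transform, with any weight.*

**Theorem 4.5.** *Let $\mu$ be uniform on a bounded convex open set with a flat face. For every network of Sobolev order $s>1/2$ and all sufficiently small $\beta$,*
$$\Gamma(\beta)\ \ge\ c\,\beta^{-\frac{2s-1}{4s-1}}\,\big(\log(1/\beta)\big)^{-2\lceil s\rceil-2}.$$
*For the ReLU$^k$ network, where $s=k+(m+1)/2$, we also have*
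$$\Gamma(\beta)\ \le\ C\,\beta^{-\frac{2s-1}{4s-1}}.$$

For ReLU, the exponent is $(m+2)/(2m+5)$, which is $4/9$ on a square. On an interval the analogous loss is exactly $1$, because every function of $x$ is then a function of $ax$ for $a=\pm1$. One-dimensional experiments therefore cannot reveal this obstruction.

## 5 Conclusion

We have determined how far the ridgelet description of the global optimum can be improved for a finite base measure. An exact ridge kernel requires ellipsoidal data, and every such distribution admits one for a suitable network. On a polytope, insisting on a ridge kernel costs a ReLU network a power of $\beta$ whose exponent we have found.

Theorem 4.5 leaves a logarithmic gap and does not treat nonconstant weights or strictly convex domains. Theorem 4.3 does not treat heavy-tailed or empirical distributions.

## Appendix A. Cited Facts

**(F1)** On a bounded Lipschitz domain, the ReLU$^k$ network has Sobolev order $k+(m+1)/2$ (He and Tian, 2026, Theorem 2.2 and Corollary 2.1). Liu et al. (2025) proved this earlier for parameters on $\mathbb S^m$.

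**(F2)** On the ball, the properties of $u_n$ stated with (4) hold for the Gegenbauer polynomial $u_n=\sqrt{(2n+m)/m}\,C_n^{m/2}$ (Petrushev, 1998; Xu, 2007, equation (2.7) and Proposition 3.1). On the sphere, they hold for the polynomial $u_n$ such that $u_n(x\cdot x')$ is the reproducing kernel of the spherical harmonics of degree $n$.

**(F3)** A bounded convex domain has an extension operator bounded on all Sobolev spaces of integer order (Stein, 1970, Chapter VI). Hence the $H^N(\Omega)$ norm is equivalent to the sum of the $L^2(\Omega)$ norms of the derivatives up to order $N$. Also, for $0\le s\le N$,
$$\|u\|_{H^s(\Omega)}\le C\|u\|_{L^2(\Omega)}^{1-s/N}\|u\|_{H^N(\Omega)}^{s/N}.$$

**(F4)** A complex measure on $\mathbb R$ with an exponential moment is determined by its moments, since its Fourier transform is analytic in a strip. In particular, polynomials in $\xi\cdot x$ are dense in $L^2_\xi$.

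## Appendix B. Proofs

### B.1 Proposition 2.1

Under (P), we use the differentiation argument of Leshno et al. (1993). Fix $n\ge0$. Since $\sigma(-b)$ is not a polynomial on $J$, some $\varphi\in C_c^\infty(J)$ satisfies
$$(\sigma*\varphi)^{(n)}(0)=\int\sigma(-b)\varphi^{(n)}(b)\,db\ne0.\tag{5}$$
Integrating (1) against $\varphi$ gives $\int(\sigma*\varphi)(rt)\,d\eta(t)=0$ for $|r|<r_0$. The derivatives of $\sigma*\varphi$ have polynomial growth, so we may differentiate $n$ times at $r=0$. This gives $\int t^n d\eta=0$. Hence $\eta=0$ by (F4).

For the ReLU$^k$ network, differentiating (1) $k+1$ times in $b$, as a distribution, gives $\eta=0$ on $(-B,B)$. This interval contains the support of $\eta$. ∎

### B.2 Proposition 3.1

**(a)** The function $g$ is smooth on $\overline\Omega$ and vanishes on $\partial\Omega$. Let $a_1,a_2$ be the components of $a$ along the $y_1,y_2$ axes. For $\rho\in C^1(\mathbb R)$, integration by parts gives
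$$\int_\Omega f_\pm\,\rho(a\cdot x)\,dx=-(a_1\pm i\varepsilon a_2)\int_\Omega g\,\rho'(a\cdot x)\,dx.$$
The two moduli are equal. Uniform approximation extends this equality to continuous $\rho$.

**(b)** Write $D_\pm=\partial_{y_1}\pm i\varepsilon\partial_{y_2}$. Then $D_+h(\zeta)=0$ and $D_-h(\zeta)=2h'(\zeta)$. Hence $f_+=r_+$ and $f_-=r_--v$, where
$$r_\pm=\theta D_\pm\big[\chi(y_1)\chi(y_2)h(y_1)\big]-\theta\,h(\zeta)\,D_\pm\big[\chi(y_1)\chi(y_2/\varepsilon)\big],$$
$$v=2\theta\,\chi(y_1)\chi(y_2/\varepsilon)\,h'(\zeta).$$
For $|t|\le\delta$ and $0\le u\le\delta$,
$$|h^{(j)}(t+iu)|\le C_j\ell^j e^{-\ell(t^2+u-u^2)}\le C_j\ell^je^{-\ell(t^2+u/2)}.$$

The first term of $r_\pm$ therefore has $C^N(\overline\Omega)$ norm at most $C\ell^{N+1}$. The second is supported where $|y_1|\ge\delta/2$ or $y_2/\varepsilon\ge\delta/2$. There the exponential is at most $e^{-\ell\delta^2/4}=\varepsilon^N$, while each derivative costs at most $C\ell/\varepsilon$. By (F3),
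$$\|r_\pm\|_{H^s(\Omega)}\le C\ell^{N+1}.\tag{6}$$

The derivatives of $v$ of order $j$ are bounded by $C\ell^{j+1}\varepsilon^{-j}$, and its support in $\Omega$ has volume at most $C\varepsilon$. So (F3) gives $\|v\|_{H^s(\Omega)}\le C\ell^{N+1}\varepsilon^{1/2-s}$. This proves (b).

**(c)** Let $\Delta$ be the forward difference in $y_2$ with step $\tau=\varepsilon/\ell$. The box
$$Q=\{0<y_1<1/\ell,\ \ 0<y_2<\tau,\ \ |y_j|<\delta/2\text{ for }j\ge3\}$$
has volume $\delta^{m-2}\varepsilon/\ell^2$. For small $\varepsilon$, all cutoffs equal $1$ on $Q$ and its first $N$ translates. There $\ell\zeta$ is bounded, and
$$v=2\ell\big(ie^{i\ell\zeta}+O(1/\ell)\big).$$
One step multiplies $e^{i\ell\zeta}$ by $e^{-1}$. Thus $|\Delta^Nv|\ge c\ell$ on $Q$, and $\|\Delta^Nv\|_{L^2(Q)}\ge c\varepsilon^{1/2}$.

On the other hand, $|e^{iz}-1|^N\le C|z|^s$ for real $z$. Applying Plancherel's theorem to an extension gives $\|\Delta^NW\|_{L^2(Q)}\le C\tau^s\|W\|_{H^s(\Omega)}$ for every $W\in H^s(\Omega)$. Since $v=(U-f_-)+(r_--U)$, we obtain from (6)
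$$c\varepsilon^{1/2}\le2^N\|f_--U\|_{L^2(\Omega)}+C\varepsilon^s\big(\|U\|_{H^s(\Omega)}+\ell^{N+1}\big).$$
The term $\varepsilon^s\ell^{N+1}$ is $o(\varepsilon^{1/2})$ and can be absorbed. ∎

### B.3 Proposition 3.2

On $X$, the neuron at $(\omega,-4n)$ equals $c_nu_n(\omega\cdot x)$. The $u_n$ span all polynomials, so the network is discriminatory.

By (4), $K$ acts on $V_n$ as multiplication by $2^{-n}c_n^2$. Hence (2) gives
$$\rho^*(x;\omega,-4n)=\frac{c_nu_n(\omega\cdot x)}{\beta+2^{-n}c_n^2}=\rho_0(\omega\cdot x+4n),\qquad x\in X.\quad∎$$

### B.4 Proposition 4.1

**Step 1: $G$ preserves ridge functions.** By Fubini's theorem and continuity in $(a,b)$, there is a set $X_0\subset X$ of full measure such that
$$\rho^*(x;a,b)=w(x)\rho(a\cdot x;a,b)\qquad\text{for all }x\in X_0,\ (a,b)\in\operatorname{supp}\lambda.\tag{7}$$

Fix a unit vector $\omega$. Let $\nu_x$ be the image of the measure $G_x\,d\mu$ under $y\mapsto\omega\cdot y$. It has no atoms, because hyperplanes are null. It has an exponential moment, by Cauchy–Schwarz. With $\eta_x=\delta_{\omega\cdot x}-\nu_x$, equation (2) reads
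$$\beta\rho^*(x;r\omega,b)=\int\sigma(rt-b)\,d\eta_x(t).$$
Since $\eta_x\ne0$ and the network is discriminatory, (7) forces $w(x)\ne0$ on $X_0$.

Suppose $x,x'\in X_0$ and $\omega\cdot x=\omega\cdot x'$. By (7), the measure $w(x')\eta_x-w(x)\eta_{x'}$ satisfies (1), so it vanishes. Comparing atoms gives $w(x)=w(x')$, and then $\nu_x=\nu_{x'}$. Any two points admit such an $\omega$, so $w$ is constant on $X_0$.

It also follows that
$$F(x,\xi):=\int(\xi\cdot y)^nG_x(y)\,d\mu(y)$$
is a homogeneous polynomial of degree $n$ in $\xi$ which satisfies, on $X_0$,
$$F(x,\xi)=F(x',\xi)\quad\text{whenever }\xi\cdot x=\xi\cdot x'.\tag{8}$$

**Step 2: $G$ preserves degree.** We solve (8) by divided differences. The same system describes the equivariant cohomology of a complete graph (Guillemin and Zara, 2001).

Lines are null, so we can choose distinct $x_0,\dots,x_n\in X_0$ with no three collinear. For almost every $x\in X_0$, the set $Z=\{x_0,\dots,x_n,x\}$ has $n+2$ points, again with no three collinear. Put $F_0=F$ and, for $j<n$,
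$$F_{j+1}(z,\xi)=\frac{F_j(z,\xi)-F_j(x_j,\xi)}{\xi\cdot(z-x_j)},\qquad z\in Z\setminus\{x_0,\dots,x_j\}.$$

We claim that each $F_j$ is a homogeneous polynomial of degree $n-j$ in $\xi$ and satisfies (8) on its domain. Assume this for $F_j$. The numerator vanishes on the hyperplane $\xi\cdot(z-x_j)=0$, so the quotient is a homogeneous polynomial of degree $n-j-1$. For distinct $z,z'$, the two quotients agree whenever $\xi\cdot(z-z')=0$ and $\xi\cdot(z-x_j)\ne0$. Such $\xi$ are dense in $(z-z')^\perp$, because $z,z',x_j$ are not collinear. This proves the claim.

In particular, $F_n$ has degree zero, and $F_n(x,\xi)=F_n(x_n,\xi)=:\kappa_n$ depends on neither $x$ nor $\xi$. Undoing the recursion gives, for almost every $x$,
$$F(x,\xi)=\sum_{j=0}^nF_j(x_j,\xi)\prod_{i<j}(\xi\cdot x-\xi\cdot x_i).$$
The coefficients $F_j(x_j,\xi)$ do not depend on $x$. Thus $G$ maps $(\xi\cdot x)^n$ to $\kappa_n(\xi\cdot x)^n$ plus lower powers of $\xi\cdot x$.

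**Step 3: eigenvalues.** By Step 2 and self-adjointness, $G[P_n^\xi]$ is orthogonal to all lower powers of $\xi\cdot x$. So it equals $\kappa_nP_n^\xi$, and $\kappa_n\ge0$.

Suppose $\kappa_n=0$, and let $\omega$ be a unit vector. Then $S^*[P_n^\omega]=0$ almost everywhere, hence on $\operatorname{supp}\lambda$ by continuity. The image of $P_n^\omega\,d\mu$ under $x\mapsto\omega\cdot x$ is then a nonzero measure satisfying (1), which is impossible. Therefore $\kappa_n>0$.

Finally, a nonzero eigenvalue of the compact operator $G$ has finite multiplicity. ∎

### B.5 Proposition 4.2

By Proposition 4.1 and (F4), the $P_n^\xi$ form an orthogonal eigenbasis of $L^2_\xi$. So $G$ preserves $L^2_\xi$ and, being self-adjoint, commutes with $E_\xi$.

Let $W_n=\ker(G-\kappa_n)$. Then $E_\xi W_n$ lies in the span of the finitely many $P_l^\xi$ with $\kappa_l=\kappa_n$. This gives the following rule.

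> (∗) If $u\in W_n$, then $E_\xi u$ is a polynomial in $\xi\cdot x$. If it has degree $l\ge0$, then $\kappa_l=\kappa_n$.

Since $(\xi'\cdot x)^j$ is a finite combination of the $P_i^{\xi'}$, we have $E_\xi[(\xi'\cdot x)^j]=q_j(\xi\cdot x)$ for a polynomial $q_j$. Suppose that the proposition fails, and take the least $j$ with $\deg q_j=j+r$ for some $r\ge1$.

Fix $n\ge j$. The coefficients of $p_n^{\xi+\tau\xi'}$ are ratios of moment determinants, so they are smooth near $\tau=0$. The curve $\tau\mapsto P_n^{\xi+\tau\xi'}$ lies in $W_n$. Hence so does its $j$-th derivative at $0$, which is
$$u=\sum_{i=0}^j\binom ji(\xi'\cdot x)^i\,\pi_i(\xi\cdot x),\qquad
\pi_i(t)=\partial_t^i\,\partial_\tau^{\,j-i}\,p_n^{\xi+\tau\xi'}(t)\Big|_{\tau=0}.$$
Here $\deg\pi_i\le n-i$, with equality for $i=j$. In
$$E_\xi u=\sum_{i=0}^j\binom ji(q_i\pi_i)(\xi\cdot x),$$
the last term has degree $n+r$, and the others have degree at most $n$. By (∗), $\kappa_{n+r}=\kappa_n$ for every $n\ge j$. This contradicts Proposition 4.1. ∎

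### B.6 Theorem 4.3

Clearly 2 implies 1. An invertible affine change of $x$ can be compensated by an invertible linear change of $(a,b)$ that leaves $a\cdot x-b$ unchanged. All three statements are therefore affinely invariant, and Proposition 3.2 shows that 3 implies 2.

Assume 1. The covariance of $\mu$ is nonsingular, so we may assume that $\mu$ has mean zero and identity covariance.

**Step 1: rotation invariance.** This step is the characterization of Eaton (1986). Let $\xi'\perp\xi$. By Proposition 4.2, $E_\xi[\xi'\cdot x]$ is affine in $\xi\cdot x$. It is orthogonal to $1$ and to $\xi\cdot x$, so it vanishes. Hence $\xi'\cdot\nabla\widehat\mu(\xi)=0$. Thus $\widehat\mu$ is radial, and $\mu$ is $O(m)$-invariant.

**Step 2: one remaining parameter.** In this proof $x_1,x_2$ denote coordinates. Proposition 4.2, symmetry and $\mathbb Ex_2^2=1$ give
$$\mathbb E[x_2^2\mid x_1=t]=1+\alpha(t^2-1)\tag{9}$$
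for some real $\alpha$.

Put $M_n=\mathbb Ex_1^{2n}$. By rotation invariance, $(x_1\partial_2-x_2\partial_1)(x_1^{2n+1}x_2)$ has mean zero. That is, $\mathbb Ex_1^{2n}x_2^2=M_{n+1}/(2n+1)$. Together with (9), this gives
$$\big(1-(2n+1)\alpha\big)M_{n+1}=(2n+1)(1-\alpha)M_n.\tag{10}$$
The case $n=1$ shows that $\alpha\notin\{1,1/3\}$ and $M_2/3=(1-\alpha)/(1-3\alpha)$.

**Step 3: the value of $\alpha$.** For a real symmetric matrix $Q$, let $f_Q=x^\top Qx-\operatorname{tr}Q$. Rotation invariance gives
$$\mathbb E(x^\top Qx)^2=\frac{M_2}{3}\big(2\operatorname{tr}Q^2+(\operatorname{tr}Q)^2\big),$$
and hence
$$\|f_Q\|^2=\frac{2}{1-3\alpha}\big[(1-\alpha)\operatorname{tr}Q^2+\alpha(\operatorname{tr}Q)^2\big].$$
Now take coordinates whose first axis is a unit vector $\omega$. The mixed terms of $f_Q$ have zero conditional mean, by reflection symmetry. So (9) gives
$$E_\omega f_Q=\big[(1-\alpha)\,\omega^\top Q\omega+\alpha\operatorname{tr}Q\big]\big((\omega\cdot x)^2-1\big).$$

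Every $f_Q$ is a linear combination of the functions $P_2^\xi=f_{\xi\xi^\top}$. By Proposition 4.1, $K$ acts on all of them as the same positive scalar $\beta\kappa_2/(1-\kappa_2)$. On the other hand, neurons are ridge functions, so
$$\langle Kf_Q,f_Q\rangle=\int|\langle f_Q,\sigma_{a,b}\rangle|^2d\lambda=\int_{a\ne0}|\langle E_af_Q,\sigma_{a,b}\rangle|^2d\lambda.$$
Let $\pi$ be the image, under $(a,b)\mapsto\omega=a/|a|$, of the finite measure $|\langle(\omega\cdot x)^2-1,\sigma_{a,b}\rangle|^2d\lambda$ on $\{a\ne0\}$. Write $|\pi|$ for its mass. We obtain a constant $c_0\ne0$ such that, for all $Q$,
$$\int\big[(1-\alpha)\omega^\top Q\omega+\alpha\operatorname{tr}Q\big]^2d\pi(\omega)=c_0\big[(1-\alpha)\operatorname{tr}Q^2+\alpha(\operatorname{tr}Q)^2\big].\tag{11}$$

Sum (11) over an orthonormal basis of the traceless symmetric matrices. This basis has $(m-1)(m+2)/2$ elements, and $\sum_Q(\omega^\top Q\omega)^2=\|\omega\omega^\top-I/m\|_F^2=(m-1)/m$. Thus
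$$2(1-\alpha)|\pi|=c_0\,m(m+2).$$
Taking $Q=I$ in (11) gives
$$\big(1+(m-1)\alpha\big)^2|\pi|=c_0\,m\big(1+(m-1)\alpha\big).$$
Either $1+(m-1)\alpha=0$, or these two equations yield $2(1-\alpha)=(m+2)(1+(m-1)\alpha)$. Therefore
$$\alpha=-\frac1{m-1}\qquad\text{or}\qquad\alpha=-\frac1{m+1}.$$

**Step 4: identification.** The uniform distributions on the sphere of radius $\sqrt m$ and on the ball of radius $\sqrt{m+2}$ have, respectively,
$$\mathbb E[x_2^2\mid x_1=t]=\frac{m-t^2}{m-1}\qquad\text{and}\qquad\mathbb E[x_2^2\mid x_1=t]=\frac{m+2-t^2}{m+1}.$$
They satisfy (9) with exactly these two values of $\alpha$. Since $\alpha<0$, the recursion (10) determines every $M_n$, and hence the law of $x_1$ by (F4). This law determines the radial function $\widehat\mu$. So $\mu$ is one of the two distributions. ∎

### B.7 Corollary 4.4

**(a)** Suppose the optimum is a ridgelet transform. By Theorem 4.3, $X$ is a solid ellipsoid. By Proposition 4.1 with $n=0$, the continuous function
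$$K[1]=\int\langle\sigma_{a,b},1\rangle\,\sigma_{a,b}\,d\lambda$$
is constant on $X$.

Take its second difference at three points $x-\tau\omega,\ x,\ x+\tau\omega$ of $X$, with $\tau>0$. The resulting integrand is continuous and nonnegative, so it vanishes on $\operatorname{supp}\lambda$. If $\langle\sigma_{a,b},1\rangle=0$, then $\sigma_{a,b}=0$ on $X$. Hence every neuron in $\operatorname{supp}\lambda$ has zero second difference at these points. With $t=\omega\cdot x$, the nonzero measure $\delta_{t-\tau}-2\delta_t+\delta_{t+\tau}$ then satisfies (1), a contradiction.

**(b)** Suppose the optimum is classic. Since $w$ is constant on $X_0$, equations (2) and (7) give a continuous function $\psi$ with
$$G[\sigma_{r\omega,b}](x)=\psi(r\omega\cdot x-b)\qquad(x\in X_0,\ |r|<r_0,\ b\in J).$$
Integrate against the function $\varphi$ in (5) and differentiate $n$ times at $r=0$. This shows that $(\omega\cdot x)^n$ is an eigenfunction of $G$, whose eigenvalue must be $\kappa_n$. For even $n$ it is not orthogonal to $1$, so $\kappa_n=\kappa_0$. This contradicts Proposition 4.1. ∎

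### B.8 Theorem 4.5

Put $N=\lceil s\rceil$ and define $\varepsilon$ by $\beta=\varepsilon^{4s-1}$, so that
$$\sqrt\beta\,\varepsilon^{1/2-s}=\varepsilon^s.\tag{12}$$

**Lower bound.** Let $R$ be unweighted, and suppose that $L[R[f_\pm];f_\pm]\le A\min_\gamma L[\gamma;f_\pm]$ for both twin targets. An exact representation of $f_\pm$ shows that the minimum is at most $C\beta\|f_\pm\|_{H^s(\Omega)}^2$.

Put $U=S[R[f_-]]$. Applying this bound to $f_+$, and using Proposition 3.1(a) and (b), gives
$$\|U\|_{H^s(\Omega)}\le C\|R[f_-]\|=C\|R[f_+]\|\le C\sqrt A\,\ell^{N+1}.$$
Applying it to $f_-$, and using (12), gives
$$\|f_--U\|_{L^2(\Omega)}\le C\sqrt{A\beta}\,\ell^{N+1}\varepsilon^{1/2-s}=C\sqrt A\,\ell^{N+1}\varepsilon^s.$$
By Proposition 3.1(c), $c\varepsilon^{1/2}\le C\sqrt A\,\ell^{N+1}\varepsilon^s$. Thus $A\ge c\,\varepsilon^{1-2s}\ell^{-2N-2}$, which is the lower bound.

**Upper bound.** We smooth the target using only values inside $\Omega$, and then invert the Radon transform. The smoothing uses averaged differences, a classical device in approximation theory (see Johnen and Scherer, 1977).

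Extend $f$ by zero. Fix $\varphi\in C_c^\infty(\Omega)$ with integral $1$. For $N\varepsilon\le1/2$, set
$$T_\tau f(x)=\int f\big((1-\tau)x+\tau z\big)\varphi(z)\,dz,\qquad T=\sum_{j=1}^N(-1)^{j+1}\binom NjT_{j\varepsilon}.$$
Equivalently, $T_\tau f(x)=(f*\varphi_\tau)((1-\tau)x)$ with $\varphi_\tau(u)=\tau^{-m}\varphi(-u/\tau)$. In particular, $Tf\in C_c^\infty(\mathbb R^m)$.

*Approximation error.* We claim that
$$\|f-Tf\|_{L^2(\Omega)}\le C\varepsilon^r\|f\|_{H^r(\Omega)}\qquad(0\le r\le N).\tag{13}$$
For $x,z\in\Omega$, convexity keeps all the points $x+j\varepsilon(z-x)$, $0\le j\le N$, in $\Omega$. So for any extension $F$ of $f|_\Omega$, the value $f(x)-Tf(x)$ is, up to sign, the $\varphi$-average of the $N$-th difference of $F$ with step $\varepsilon(z-x)$. For smooth $F$, this difference is at most
$$C\varepsilon^N\int_{[0,1]^N}\big|\nabla^NF\big(x+(t_1+\dots+t_N)\varepsilon(z-x)\big)\big|\,dt.$$
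All the maps of $x$ that occur have Jacobian at least $2^{-m}$. By Minkowski's inequality, the map $F\mapsto(f-Tf)|_\Omega$ has norm at most $C$ on $L^2(\mathbb R^m)$ and at most $C\varepsilon^N$ on $H^N(\mathbb R^m)$. Interpolation gives (13).

*Size of the smoothed target.* We claim that
$$\|Tf\|_{H^s(\mathbb R^m)}\le C\varepsilon^{-s}\|f\|_{L^2(\Omega)},\qquad
\|Tf\|_{H^s(\mathbb R^m)}\le C\varepsilon^{1/2-s}\|f\|_{H^s(\Omega)}.\tag{14}$$
The first bound follows from the rapid decay of $\widehat\varphi$.

For the second, note that $s>m/2+1$, so $f$ is bounded and Lipschitz on $\Omega$. Also $|\Omega\triangle(\Omega+u)|\le C|u|$. The zero extension therefore satisfies
$$\|f(\cdot-u)-f\|_{L^2(\mathbb R^m)}\le C|u|^{1/2}\|f\|_{H^s(\Omega)}.$$
A derivative of $\varphi_\tau$ of order $j\ge1$ has integral zero, $L^1$ norm at most $C\tau^{-j}$, and support in $\{|u|\le C\tau\}$. Hence $\|f*\varphi_\tau\|_{H^j}\le C\tau^{1/2-j}\|f\|_{H^s(\Omega)}$ for $j=1$ and $j=N$. Hölder's inequality on the Fourier side gives the same bound with $s$ in place of $j$. This proves (14).

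*The transform.* For $u\in C_c^\infty(\mathbb R^m)$, Fourier inversion in polar coordinates reads
$$u(x)=\int u_\omega(\omega\cdot x)\,d\omega,\qquad u_\omega(t)=C_m\int_{\mathbb R}\widehat u(r\omega)|r|^{m-1}e^{irt}\,dr.$$
Since $2s=m+2k+1$, Plancherel's theorem gives
$$\int\|u_\omega\|_{H^{k+1}(\mathbb R)}^2\,d\omega=C\int|\widehat u(\xi)|^2|\xi|^{m-1}(1+|\xi|^2)^{k+1}d\xi\le C\|u\|_{H^s(\mathbb R^m)}^2.$$
Take $\psi\in C_c^\infty(-B,B)$ with $\psi(t)=1$ for $|t|\le\max_X|x|$, and define
$$R[f](\omega,b)=\frac1{k!}\,\partial_b^{k+1}\big[\psi(b)\,(Tf)_\omega(b)\big].$$
Taylor's formula gives $S[R[f]]=Tf$ on $\Omega$. The preceding estimate gives $\|R[f]\|\le C\|Tf\|_{H^s(\mathbb R^m)}$.

To see that $R$ has the form (3), write $r'=r/(1-\tau)$ and observe that
$$\widehat{T_\tau f}(r\omega)=(1-\tau)^{-m}\,\widehat{\varphi_\tau}(r'\omega)\int_\Omega f(x)e^{-ir'\omega\cdot x}\,dx.$$
The variable $x$ enters only through $\omega\cdot x$, and $\widehat{\varphi_\tau}$ decays rapidly. By Fubini's theorem, $R$ is an unweighted ridgelet transform with a continuous $\rho$.

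*Its risk.* The map $\Phi(f)=L[R[f];f]^{1/2}$ is a seminorm, and
$$\Phi(f)\le C\|f-Tf\|_{L^2(\Omega)}+C\sqrt\beta\,\|Tf\|_{H^s(\mathbb R^m)}.$$
Write $f=f_0+S[\gamma^*]$, so that $\min_\gamma L[\gamma;f]=\|f_0\|^2+\beta\|\gamma^*\|^2$. By (12)–(14) and (F1),
$$\Phi(f_0)\le C\big(1+\sqrt\beta\,\varepsilon^{-s}\big)\|f_0\|\le C\|f_0\|,$$
$$\Phi(S[\gamma^*])\le C\big(\varepsilon^s+\sqrt\beta\,\varepsilon^{1/2-s}\big)\|\gamma^*\|\le C\varepsilon^{1/2-s}\sqrt\beta\,\|\gamma^*\|.$$
Therefore $L[R[f];f]\le C\varepsilon^{1-2s}\min_\gamma L[\gamma;f]$ for every $f$, which is the upper bound. ∎
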